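\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\allowdisplaybreaks

\title{\Large\textbf{How Many Extremes Does a Test of Tail Behavior Need\\ in Stochastic Frontier Models?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error in the stochastic frontier model is noise minus an independent, non-negative inefficiency. Horrace and Wang (2020) test whether the noise is thin-tailed using a location and scale invariant function of the $k$ largest errors. We determine what tests of this form can achieve under their assumptions. For every thin-tailed noise distribution and every nondecreasing $k_n\to\infty$ with $k_n=o(n)$, we give an explicit threshold $\xi^*$. Tail indices above $\xi^*$ are detected by a statistic built from three order statistics, whatever the inefficiency. For each positive index below $\xi^*$, some bounded inefficiency makes the model indistinguishable to all such tests from a model with that index, along a subsequence of sample sizes. Hence such a test can be valid on the whole null and consistent against a given index if and only if $k_n$ grows at least like a power of $n$. For fixed $k\ge4$, the Horrace--Wang test has asymptotic size one over its stated null, although its limit theory is correct for normal and Laplace noise. That theory always holds on a set of sample sizes of logarithmic density one, so a subsample of random size repairs the test.
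\end{abstract}

\newpage

\section{Introduction}

Stochastic frontier analysis (SFA) splits a regression error $Z=W-U$ into two-sided noise $W$ and non-negative inefficiency $U$ (Aigner et al. 1977). The split depends on the distributions assumed for the components, and the choice between thin-tailed and heavy-tailed noise matters in practice (Wheat et al. 2019). A diagnostic for this choice is most useful if it needs no model for $U$.\footnote{For tests of a full parametric specification, see Meintanis and Papadimitriou (2022).}

Horrace and Wang (2020), henceforth HW, propose such a diagnostic. They argue that the largest values of $Z$ inherit the extreme value (EV) limit of $W$, because $U$ is one-sided. Building on M\"uller and Wang (2017), they remove location and scale from the $k$ largest errors and test whether the tail index $\xi$ of $W$ is zero. They leave the choice of $k$ open and doubt that it can be justified theoretically when $W$ is not observed. This paper finds how large $k$ has to be, for any test based on the same self-normalized observations.

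The key idea is that inefficiency can make a thin tail look heavy. A large error can come from an efficient firm with large noise or from a slightly less efficient firm with slightly larger noise. For each type of firm, the excess over a high threshold is nearly exponential, with rate equal to the hazard of $W$ at the relevant point. If the hazard changes quickly, the largest errors are a mixture of exponentials with very different rates, and such a mixture can be Pareto. The disguise lasts only while there are new rates to mix. To look Pareto with index $\xi$ over $k$ order statistics, the rates must span a factor of about $k^{\xi}$.

More precisely, let $\omega_n(d)$ be the oscillation of the log hazard of a thin-tailed $W$ over the interval of length $d$ that ends at its $1-1/n$ quantile. Under the assumptions of HW, and for nondecreasing $k_n\to\infty$ with $k_n=o(n)$, we show that
\[
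\xi^*=\lim_{d\downarrow0}\,\limsup_{n\to\infty}\frac{\omega_n(d)}{\log k_n}
\]
is the exact detection threshold. Below $\xi^*$, no invariant test based on the $k_n$ largest errors is both valid for all $U$ and consistent, even if the null distribution of $W$ is known. Above $\xi^*$, a simple test has both error probabilities tending to zero. We then maximize $\xi^*$ over classes of noise distributions. Over the whole null, the maximum is zero if $\liminf\log k_n/\log n>0$ and infinite otherwise.

These results also bear on fixed $k$. Proposition 1 of HW is false as stated when $\xi=0$.\footnote{All references to HW are to the arXiv version of June 2020.} We characterize the noise distributions for which it holds for every $U$, and these include the normal and the Laplace. We also prove that it always holds outside a set of sample sizes of logarithmic density zero, which leads to a repair.

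The closest earlier work concerns random contractions, since $e^Z=e^We^{-U}$. Hashorva et al. (2010) show that a bounded factor preserves the Gumbel domain of attraction if its distribution is regularly varying at its endpoint. D\k{e}bicki et al. (2013) allow any bounded factor if the auxiliary function of the other variable is regularly varying. Both give sufficient conditions for the EV limit to survive. Our main results quantify what can still be learned when it does not. Classical lower bounds for tail inference, such as Hall and Welsh (1984), reflect a bias that restricts $k$ from above, whereas ours restricts $k$ from below.\footnote{Morozov (2022) studies extremes observed with an error that vanishes asymptotically, which $U$ does not. Two ingredients of our construction are classical. One is that mixing exponentials produces decreasing hazards and Pareto tails (Maguire et al. 1952, Proschan 1963). The other is the use of widely separated blocks to prescribe limits along subsequences, which goes back to Doeblin for sums; see Green (1976) for maxima.}

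Section 2 states the results. Section 3 computes the threshold in examples, and Section 4 concludes. Proofs are in Appendix A.

\section{Limits of Tests of Tail Behavior}

Sections \ref{sec:main}--\ref{sec:fixed} treat $Z$ as observed. Section \ref{sec:cov} turns to regression residuals.

\subsection{The case with no covariates}\label{sec:main}

Let $Z_i=W_i-U_i$ for $i=1,\ldots,n$. Write $F$ and $f$ for the CDF and density of $W_i$, and $\Fb=1-F$. Let $\mathcal D(G_\xi)$ be the domain of attraction of the EV distribution with index $\xi$. We maintain Assumption 1 of HW, which can be stated as follows.

\paragraph{Assumption 1}
\begin{description}
\item (i) The pairs $(U_i,W_i)$ are i.i.d., and $U_i$ is independent of $W_i$.
\item (ii) $U_i\ge0$ and $\EE[U_i]<\infty$.
\item (iii) $F$ has an infinite right endpoint and $F\in\mathcal D(G_\xi)$ for some $\xi\ge0$. It has two continuous, bounded derivatives, and $f'$ is nondecreasing with limit zero on some half-line $[c,\infty)$.
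\end{description}

We call $F$ \textit{thin-tailed} if it satisfies (iii) with $\xi=0$. This is the null hypothesis. Let $Z_{(1)}\ge\cdots\ge Z_{(n)}$ be the order statistics and
\[
\mathbf Z^*_k=\left(\frac{Z_{(i)}-Z_{(k)}}{Z_{(1)}-Z_{(k)}}\right)_{i=1}^{k}.
\]
An \textit{invariant test} is a sequence of measurable functions $\varphi_n(\mathbf Z^*_{k_n})\in[0,1]$. These are all the tests based on the $k_n$ largest errors that are unaffected by changes of location and scale. Their asymptotics are pointwise, as in HW: the distributions of $W$ and $U$ do not change with $n$.

\paragraph{Assumption 2} The sequence $k_n$ is nondecreasing, $k_n\to\infty$, and $k_n/n\to0$.

\bigskip

For thin-tailed $F$ and large $t$, let $a(t)=\Fb(t)/f(t)$ be the reciprocal hazard and $H(t)=-\log\Fb(t)$. Define $Q_n$ by $\Fb(Q_n)=1/n$, and set
\begin{equation}\label{eq:threshold}
\omega_n(d)=\max_{s,t\in[Q_n-d,\,Q_n]}\log\frac{a(s)}{a(t)},
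\qquad
\xi^*(F)=\lim_{d\downarrow0}\,\limsup_{n\to\infty}\frac{\omega_n(d)}{\log k_n}\in[0,\infty].
\end{equation}
The limit exists because $\omega_n(d)$ is monotone in $d$. Our first result is the lower bound.

\begin{proposition}\label{prop:lower}
Suppose Assumption 2 holds, $F$ is thin-tailed, and $0<\xi<\xi^*(F)$. Then there exist an inefficiency $U$ with a density on $[0,1]$, a symmetric noise $W^\circ$ satisfying Assumption 1(iii) with index $\xi$, and sample sizes $n_j\to\infty$ with the following property. For every $U^\circ\ge0$ with finite mean and independent of $W^\circ$, the total variation distance between the distributions of $\mathbf Z^*_{k_n}$ under
\[
Z=W-U,\quad W\sim F,\qquad\text{and under}\qquad Z=W^\circ-U^\circ
\]
tends to zero along $n=n_j$.
\end{proposition}

The proof is in Appendix A. It follows that an invariant test with $\limsup\EE[\varphi_n]\le\alpha$ under the first model has $\liminf\EE[\varphi_n]\le\alpha$ under the second. One may take $U^\circ=U$, or let $U^\circ$ be half-normal. The noise $W^\circ$ is constructed in the proof. Its density is asymptotically proportional to that of a Student-t with $1/\xi$ degrees of freedom.

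To attain the bound, write $k=k_n$ and consider
\begin{equation}\label{eq:T}
T_n=\frac1{\log k}\,\log\frac{Z_{(1)}-Z_{(k)}}{Z_{(\lfloor k/2\rfloor)}-Z_{(k)}} .
\end{equation}
This is a location invariant version of the estimator of de Haan and Resnick (1980), formed from a ratio of spacings as in Pickands (1975).

\begin{proposition}\label{prop:upper}
Suppose Assumptions 1 and 2 hold.
\begin{description}
\item (i) If $\xi=0$, then $\PP(T_n>\xi_0)\to0$ for every $\xi_0>\xi^*(F)$.
\item (ii) If $\xi>0$, then $T_n\to\xi$ in probability.
\end{description}
\end{proposition}

If $\xi^*(F)<\xi_0<\xi$, the test $\mathbf 1[T_n>\xi_0]$ therefore has vanishing rejection probability under $F$ for every $U$, and it is consistent against every alternative with index $\xi$. So $\xi^*(F)$ is the exact threshold. We make no claim about $\xi=\xi^*(F)$.

\subsection{The choice of $k$}\label{sec:k}

An empiricist does not know $F$ and needs validity over a class of noise distributions. Since $T_n$ does not involve $F$, the threshold for a class is the supremum of $\xi^*(F)$ over that class.

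Natural classes restrict the speed of the EV approximation. The derivative $a'(Q_n)$ is the \textit{penultimate} tail index of $W$ at sample size $n$ (cf., Gomes and de Haan 1999). It tends to zero for every thin-tailed $F$. It is asymptotic to $-1/(2\log n)$ for the normal and equals zero for the Laplace. Given a positive, nonincreasing function $A$ on $[1,\infty)$ with limit zero, define
\[
\mathcal F(A)=\{F\text{ thin-tailed}:|a'(t)|\le A(H(t))\text{ for all large }t\},
\qquad B(s)=\int_1^sA(u)\,du .
\]

\begin{proposition}\label{prop:class}
Suppose Assumption 2 holds.
\begin{description}
\item (i) If $\int_1^\infty e^{-B(s)}ds<\infty$, then
\[
\max_{F\in\mathcal F(A)}\xi^*(F)=\limsup_{n\to\infty}\frac{B(\log n)}{\log k_n},
\]
and the maximum is attained by a symmetric $F$.
\item (ii) If $A(s)\le1/s$ for large $s$, then for every $F\in\mathcal F(A)$ the function $\log a$ is Lipschitz on a half-line and $\xi^*(F)=0$.
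\item (iii) If $\liminf\log k_n/\log n>0$, then $\xi^*(F)=0$ for every thin-tailed $F$. Otherwise $\xi^*(F)=\infty$ for some symmetric thin-tailed $F$.
\end{description}
\end{proposition}

Part (iii) settles the choice of $k$ under Assumption 1 alone. Fix any $\xi>0$ and any level $\alpha\in(0,1)$. There is an invariant test with asymptotic level $\alpha$ under every null model, and consistent against every alternative with index $\xi$, if and only if $k_n\ge n^{\gamma}$ eventually for some $\gamma>0$. The requirement is due entirely to inefficiency. When $U\equiv0$, the estimator of Pickands (1975) is consistent under Assumption 2, however slowly $k_n$ grows.

\subsection{The case with fixed $k$}\label{sec:fixed}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Let $\mathbf V^*_\xi$ be the self-normalized version of $(\Gamma_i^{-\xi})_{i\le k}$ if $\xi>0$, and of $(-\log\Gamma_i)_{i\le k}$ if $\xi=0$. If the distribution of $Z$ is in $\mathcal D(G_\xi)$, then $\mathbf Z_k^*\overset d\to\mathbf V^*_\xi$ (de Haan and Ferreira 2006, Theorem 2.1.1). The test of HW, with their uniform weight and critical value $\mathrm{cv}(k,\alpha)$, is
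\begin{equation}\label{eq:HW}
\mathbf 1\left[\frac{\int_0^1p_\xi(\mathbf Z^*_k)\,d\xi}{p_0(\mathbf Z^*_k)}>\mathrm{cv}(k,\alpha)\right],
\qquad
p_\xi(\mathbf v)=\Gamma(k)\int_0^\infty t^{k-2}\prod_{i=1}^k(1+\xi v_it)^{-1-1/\xi}\,dt ,
\end{equation}
where $p_\xi$ is the density of $\mathbf V_\xi^*$ and $p_0$ is its limit as $\xi\to0$.

Their Proposition 1 asserts that $Z$ and $W$ lie in the same domain of attraction. Its proof uses $nf(a_nv+b_n)\to0$, where $a_n$ and $b_n$ are the EV normalizing constants. When $\xi=0$, this quantity is asymptotic to $e^{-v}/a(Q_n)$, so the step requires $a(Q_n)\to\infty$. The next result gives the exact condition for the conclusion.

\begin{proposition}\label{prop:fixed}
Let $F$ be thin-tailed, and let $U$ range over the distributions allowed by Assumption 1.
\begin{description}
\item (i) The distribution of $W-U$ is in $\mathcal D(G_0)$ for every $U$ if and only if $\log a$ is uniformly continuous on some half-line $[c,\infty)$.
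\item (ii) If $\Fb(t)=\exp(-e^{t^2})$ for large $t$, then for every fixed $k\ge4$ and every finite critical value,
\[
\sup_U\,\limsup_{n\to\infty}\,\PP\big(\text{the test (\ref{eq:HW}) rejects}\big)=1 .
\]
\end{description}
\end{proposition}

The sufficiency half of (i) adapts the argument of D\k{e}bicki et al. (2013, Theorem 1.1).

The failures in Propositions \ref{prop:lower} and \ref{prop:fixed}(ii) occur along subsequences. This is unavoidable, because the bad sample sizes are always sparse.

\begin{proposition}\label{prop:density}
Suppose Assumption 1 holds, with any $\xi\ge0$.
\begin{description}
\item (i) There is a set $\mathcal N$ of integers, depending on the distributions of $W$ and $U$, such that $\sum_{n\le x,\,n\notin\mathcal N}1/n=o(\log x)$ and $\mathbf Z^*_k\overset d\to\mathbf V^*_\xi$ along $\mathcal N$ for every fixed $k\ge3$.
\item (ii) Draw an integer $m\in[\sqrt n,n]$ independently of the data, with probability proportional to $1/m$. For fixed $k\ge3$, the vector $\mathbf Z^*_k$ computed from $Z_1,\ldots,Z_m$ converges in distribution to $\mathbf V^*_\xi$ as $n\to\infty$.
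\end{description}
\end{proposition}

Applied to this subsample, the test (\ref{eq:HW}) has the asymptotic size and power that HW report, with their critical values and no added assumption. The subsample test escapes Proposition \ref{prop:lower} because it is not a function of the largest observations of the full sample.

Logarithmic density cannot be replaced by natural density in (i). The example in Proposition \ref{prop:lower} satisfies $n_j\PP(Z>b_j+\sigma_jx)\to x^{-1/\xi}$ for $x>0$ and suitable $b_j,\sigma_j$. Its self-normalized extremes therefore have the heavy-tailed limit along all $n\in[n_j/2,n_j]$.

\subsection{The case with covariates}\label{sec:cov}

Now let $Y_i=\mathbf X_i^\intercal\beta_0+Z_i$, with residuals $\hat Z_i$. If the only regressor is a constant, the residuals and the errors have the same $\mathbf Z^*_k$, so the lower bounds apply unchanged. The positive results extend under the following condition.

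\paragraph{Assumption 3} For some $\gamma>0$ and some random variables $c_n$, $\max_{i\le n}|\hat Z_i-Z_i-c_n|=O_p(n^{-\gamma})$.

\bigskip

This holds if the slopes are estimated at rate $n^{-1/2}$ and the regressors are i.i.d. with a finite moment of order greater than two. The term $c_n$ absorbs the unidentified intercept.

\begin{proposition}\label{prop:cov}
If Assumption 3 is added to their hypotheses, Propositions \ref{prop:upper} and \ref{prop:density} remain true with $\hat Z_i$ in place of $Z_i$.
\end{proposition}

\section{Illustration}

Table \ref{tab} lists thresholds obtained from (\ref{eq:threshold}) and Proposition \ref{prop:class}. For the second and third rows, $Q_n=(\log\log n)^{1/p}$ and $\log a(t)=-t^p-\log(pt^{p-1})$, so $\omega_n(d)\sim pd\,(\log\log n)^{1-1/p}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Noise under the null & Number of order statistics & Threshold\\
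\midrule
Normal or Laplace & any & $0$\\
$\Fb(t)=\exp(-e^{t^p})$, $p>1$ & $\log k_n=o\big((\log\log n)^{1-1/p}\big)$ & $\infty$\\
 & $\log k_n\ge\theta(\log\log n)^{1-1/p}$ & $0$\\
$\mathcal F(c/s)$, $c\le1$ & any & $0$\\
$\mathcal F(c/s)$, $c>1$ & $k_n\sim(\log n)^\theta$ & $c/\theta$\\
$\mathcal F(cs^{-\beta})$, $0<\beta<1$ & $\log k_n\sim\theta(\log n)^{1-\beta}$ & $c/\{(1-\beta)\theta\}$\\
All thin-tailed $F$ & $k_n=n^{o(1)}$ & $\infty$\\
 & $k_n\ge n^{\theta}$ & $0$\\
\bottomrule
\end{tabular}
\caption{Detection thresholds for invariant tests under Assumptions 1 and 2. The constants $c$ and $\theta$ are positive.}\label{tab}
\end{table}

We make two observations. First, there is a jump at $c=1$. If the penultimate index is at most $1/\log n$ in absolute value, any growing $k_n$ suffices and the fixed-$k$ theory is valid. If the bound is $c/\log n$ with $c>1$, the critical number of order statistics for detecting the index $\xi$ is $(\log n)^{c/\xi+o(1)}$.

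Second, the lower bound can conflict with the usual rule for choosing $k$. That rule makes the EV bias negligible by requiring $\sqrt k\,A(\log(n/k))\to0$. For $A(s)=c/s$, it forces $k=o(\log^2n)$. When $c>1$, every such choice has threshold at least $c/2$. No valid invariant test that follows the rule is then consistent against all alternatives with a given index $\xi\le1/2$.

\section{Concluding remarks}

Under the assumptions of HW, what the largest errors reveal about the noise tail is governed by one quantity: the local oscillation of the log hazard of the noise, relative to $\log k$. The counterexamples need a hazard that changes very quickly. They do not affect a rejection of normal or Laplace noise, such as the one HW report for US banks. They do affect the broader conclusion that the noise is not thin-tailed. For that conclusion, an empiricist can apply (\ref{eq:HW}) to a subsample of random size, or use (\ref{eq:T}) with $k_n=\lceil\sqrt n\rceil$. Both remedies are asymptotic, and we have not studied their finite sample performance.

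\appendix
\section*{Appendix}
\section{Proofs}

Throughout, $S(t)=\PP(Z>t)=\EE[\Fb(t+U)]$, and ``w.p.a.1'' means with probability approaching one. For thin-tailed $F$, put
\[
g_w(y)=\Fb(w+a(w)y)/\Fb(w).
\]
We first collect some standard consequences of Assumption 1(iii).

\begin{lemma}\label{lem}
Let $F$ be thin-tailed.
\begin{description}
\item (a) $a'(t)\to0$. Hence, for every $\varepsilon>0$, all large $s$, all $t\ge s$ and all $y\ge0$,
\[
|a(t)-a(s)|\le\varepsilon(t-s),\qquad
\Big|\log\frac{a(t)}{a(s)}\Big|\le\varepsilon\{H(t)-H(s)\},\qquad
g_s(y)\le(1+\varepsilon y)^{-1/\varepsilon}.
\]
\item (b) For $r=0,1,2$, $(-1)^rg_w^{(r)}(y)\to e^{-y}$ locally uniformly as $w\to\infty$. For every $p>0$ there is a $C$ such that $0\le(-1)^rg_w^{(r)}(y)\le C(1+y)^{-p}$ for all $y\ge0$ and all large $w$.
\end{description}
\end{lemma}

\noindent\textit{Proof.}
Since $F\in\mathcal D(G_0)$, there is a positive function $\tilde a$ with $\Fb(w+\tilde a(w)y)/\Fb(w)\to e^{-y}$ for all real $y$ (de Haan and Ferreira 2006, Theorem 1.1.6). On any compact interval and for large $w$, these functions of $y$ are convex and have concave derivatives, by Assumption 1(iii). When differentiable convex or concave functions converge to a smooth limit, their derivatives converge locally uniformly. So the first two derivatives converge. Evaluating them at $y=0$ gives $\tilde a\sim a$ and $-\Fb f'/f^2\to1$. This proves the convergence in (b) and shows that $a'=-1-\Fb f'/f^2\to0$.

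The inequalities in (a) follow from $H'=1/a$, from $(\log a)'=a'H'$, and from $H(s+x)-H(s)\ge\int_0^x\{a(s)+\varepsilon u\}^{-1}du$. Finally, $g_w$, $-g_w'$ and $g_w''$ are non-negative and nonincreasing on $[0,\infty)$, with bounded values at zero. Thus $-g_w'(y)\le g_w(y-1)$ and $g_w''(y)\le g_w(y-2)$ for $y\ge2$, and the bound in (b) follows from (a). $\blacksquare$

\bigskip

In particular, $\log a(t)=o(H(t))$, and $\omega_n(d)=o(\log n)$ for every $d$.

\subsubsection*{Proof of Proposition \ref{prop:lower}}

Put $\nu=1/\xi$ and $d_j=3^{-j}/2$. Choose $\delta\in(0,\xi]$ with $\xi+5\delta<\xi^*(F)$. We build the distribution of $U$ from blocks, the $j$-th of which lies in $[d_j,2d_j]$.

\medskip\noindent\textit{Step 1: one block.}
Fix $j\ge1$. By (\ref{eq:threshold}), there are infinitely many $n$ with
\[
\omega_n(d_j)\ge(\xi+5\delta)\log k,\qquad k=k_n .
\]
Limits in this step are taken along these $n$. Since $\omega_n(d_j)=o(\log n)$, we have $k=n^{o(1)}$.

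On $[Q_n-d_j,Q_n]$, the ratio of the maximum of $a$ to its minimum diverges, while their difference tends to zero by Lemma \ref{lem}(a). Hence $a(Q_n)\to0$, and
\begin{equation}\label{eq:far}
n\Fb(Q_n+d_j)=g_{Q_n}\big(d_j/a(Q_n)\big)\to0 .
\end{equation}
Define $t_n$ by $n\Fb(t_n)=k^3$. By Lemma \ref{lem}(a), $\log a$ oscillates by $o(\log k)$ on $[t_n,Q_n]$. So for large $n$ the interval $I=[Q_n-d_j,t_n]$ is nonempty, and $\max_Ia/\min_Ia\ge k^{\xi+4\delta}$. Set
\[
\ell=(2k)^{-\xi},\qquad L=k^\delta,\qquad J=[L^{-2},\,L/\ell],\qquad \sigma=L^{-2}\max_Ia,\qquad b=Q_n-2d_j .
\]
The endpoints of $J$ have ratio $2^\xi k^{\xi+3\delta}$, which is eventually below $k^{\xi+4\delta}$. By continuity, for each $\lambda\in J$ there is a $w\in I$ with $a(w)=\sigma/\lambda$. Let $w(\lambda)$ be the smallest one. This function is lower semicontinuous, hence measurable.

Let $\mu_j$ be the image of the measure
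\[
\frac{\lambda^{\nu-1}\,d\lambda}{\Gamma(\nu)\,n\Fb(w(\lambda))},\qquad\lambda\in J,
\]
under $\lambda\mapsto w(\lambda)-b$. It is carried by $[d_j,2d_j]$. It is absolutely continuous, because $\lambda=\sigma/a(w(\lambda))$ and the $C^1$ map $\sigma/a$ sends null sets to null sets. Since $n\Fb\ge k^3$ on $I$ and $\delta\nu\le1$, its total mass is at most
\begin{equation}\label{eq:mass}
\frac{(L/\ell)^\nu}{\Gamma(\nu+1)k^3}=\frac{2k^{1+\delta\nu}}{\Gamma(\nu+1)k^3}=O(1/k).
\end{equation}

For $x>0$, the expected number of observations from this block that exceed $b+\sigma x$ is
\[
\Lambda(x)=n\int\Fb(b+\sigma x+u)\,\mu_j(du)=\frac1{\Gamma(\nu)}\int_Jg_{w(\lambda)}(\lambda x)\,\lambda^{\nu-1}d\lambda .
\]
We may differentiate twice under the integral, and $\Lambda''$ is continuous and nonincreasing. Substituting $y=\lambda x$ gives, for $r=0,1,2$,
\[
(-1)^rx^{\nu+r}\Lambda^{(r)}(x)=\frac1{\Gamma(\nu)}\int_{xJ}(-1)^rg^{(r)}_{w(y/x)}(y)\,y^{\nu+r-1}dy .
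\]
If $x\in[\ell,L]$, then $xJ\supset[1/L,L]$. Moreover, $w(\cdot)\ge Q_n-d_j\to\infty$. Lemma \ref{lem}(b) with $p=\nu+3$ and dominated convergence therefore give
\begin{equation}\label{eq:pareto}
(-1)^r\Lambda^{(r)}(x)=(1+o(1))\,\frac{\Gamma(\nu+r)}{\Gamma(\nu)}\,x^{-\nu-r}
\quad\text{uniformly in }x\in[\ell,L],\quad r=0,1,2 .
\end{equation}

\medskip\noindent\textit{Step 2: the inefficiency.}
Choose $1=n_0<n_1<n_2<\cdots$ successively, taking $n_j$ from the sequence in Step 1. Attach the subscript $j$ to the objects built there, and write $\kappa_j=k_{n_j}$ and $\tau_j=n_j^\xi$. By Step 1, we can take $n_j$ so large that
\begin{itemize}
\item the quantity in (\ref{eq:far}), the relative errors in (\ref{eq:pareto}), and $\log\kappa_j/\log n_j$ are at most $2^{-j}$;
\item the total mass of $\mu_j$ is at most $2^{-j}/n_{j-1}$, which is possible by (\ref{eq:mass});
\item $\tau_j\ell_j=\{n_j/(2\kappa_j)\}^\xi\ge2\tau_{j-1}L_{j-1}$ if $j\ge2$.
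\end{itemize}
Let the distribution of $U$ be $\sum_{j\ge1}\mu_j$, with the remaining mass spread uniformly on $[1/2,1]$.

The earlier blocks and the uniform part lie in $[3d_j,1]$. If $U\ge3d_j$ and $Z>b_j$, then $W>Q_{n_j}+d_j$, which has probability at most $2^{-j}/n_j$. The later blocks have total mass at most $2^{-j}/n_j$. Hence, if $h_j$ is $n_j$ times the density of $(Z-b_j)/\sigma_j$, then
\begin{equation}\label{eq:null}
\int_0^\infty|h_j(x)+\Lambda_j'(x)|\,dx\le2^{1-j}.
\end{equation}

\medskip\noindent\textit{Step 3: the heavy-tailed noise.}
On the disjoint intervals $[\tau_j\ell_j,\tau_jL_j]$, define
\[
\psi(y)=\frac{\Lambda_j''(y/\tau_j)}{n_j\tau_j^2}.
\]
In the gaps between them, interpolate $\log\psi$ linearly in $\log y$. Since $\tau_j^\nu=n_j$, (\ref{eq:pareto}) gives $\psi(y)\sim\nu(\nu+1)y^{-\nu-2}$ on the intervals, and hence also in the gaps. The endpoints of each gap have ratio at least two, so $\psi$ decreases across all gaps that are far enough out. Thus $\psi$ is continuous and nonincreasing on some $[y_0,\infty)$.

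Put $f^\circ(y)=\int_y^\infty\psi$ for $y\ge y_0$. For large $y_0$, this extends to a symmetric, positive, $C^1$ probability density on $\mathbb R$. Let $W^\circ$ have this density. Then $f^\circ(y)\sim\nu y^{-\nu-1}$, and $W^\circ$ satisfies Assumption 1(iii) with index $\xi$.

Let $\tilde h_j(x)=n_j\tau_jf^\circ(\tau_jx)$. On $[\ell_j,L_j]$ we have $\tilde h_j'=-\Lambda_j''$, so $\tilde h_j+\Lambda_j'$ is constant there. Its value at $L_j$ is $o(L_j^{-\nu-1})$ by (\ref{eq:pareto}). Both $\tilde h_j$ and $-\Lambda_j'$ have mass $O(L_j^{-\nu})$ on $(L_j,\infty)$. Since $L_j\to\infty$,
\begin{equation}\label{eq:alt}
\int_{\ell_j}^\infty|\tilde h_j(x)+\Lambda_j'(x)|\,dx\to0 .
\end{equation}

Now let $Z^\circ=W^\circ-U^\circ$, and let $h_j^\circ$ be $n_j$ times the density of $Z^\circ/\tau_j$. Put $y_j=\tau_j\ell_j$. Because $f^\circ$ is eventually decreasing, $h_j^\circ\le\tilde h_j$ on $(\ell_j,\infty)$ for large $j$. Therefore
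\begin{equation}\label{eq:altU}
\int_{\ell_j}^\infty|\tilde h_j-h_j^\circ|=n_j\PP(y_j<W^\circ\le y_j+U^\circ)\le n_jf^\circ(y_j)\,\EE[U^\circ]=O(\kappa_j/y_j)\to0,
\end{equation}
since $\kappa_j=n_j^{o(1)}$ and $y_j=n_j^{\xi+o(1)}$.

\medskip\noindent\textit{Step 4: coupling.}
By (\ref{eq:null})--(\ref{eq:altU}), the distributions of $\max\{(Z-b_j)/\sigma_j,\ell_j\}$ and $\max\{Z^\circ/\tau_j,\ell_j\}$ are at total variation distance $o(1/n_j)$. Samples of size $n_j$ from them can thus be coupled to coincide w.p.a.1. The number of values above $\ell_j$ is binomial with mean $(2+o(1))\kappa_j\to\infty$, so it is at least $\kappa_j$ w.p.a.1. On these two events, the $\kappa_j$ largest observations in the two models differ only by an increasing affine map, and their self-normalized vectors are equal. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{prop:upper}}

(i) By location invariance, we may assume that the support of $U$ has left endpoint zero. Choose $d>0$ and $\xi_1\in(0,\xi_0)$ such that $\omega_m(d)\le\xi_1\log k_m$ for all large $m$. Let $\rho=\PP(U\le d)>0$. Write $k=k_n$, and define $t$, $w$ and $v$ by
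\[
S(t)=2k/n,\qquad\Fb(w)=1/(nk),\qquad v=\min\{t+d,w\}.
\]
Then $t\to\infty$, and $t<w$ because $S\le\Fb$. Let $a_+$ and $a_-$ be the maximum and minimum of $a$ on $[t,v]$.

We first bound their ratio. Let $m=\min\{n,\lfloor e^{H(v)}\rfloor\}$, which tends to infinity. Then $Q_m\le v$, $[t,v]\subset[Q_m-d,v]$, and $H(v)-H(Q_m)\le\log k$. Lemma \ref{lem}(a) and $k_m\le k$ give
\begin{equation}\label{eq:ratio}
\log(a_+/a_-)\le\omega_m(d)+o(\log k)\le(\xi_1+o(1))\log k .
\end{equation}

With probability at least $1-1/k$, no $W_i$ exceeds $w$. On this event, every observation with $Z_i>t$ has $U_i\le w-t$. For $y\ge t$, the number of observations above $y$ then agrees with a binomial variable with mean
\[
M(y)=n\,\EE[\Fb(y+U);\,U\le w-t].
\]
Note that $2k-1/k\le M(t)\le2k$. For any non-negative, nonincreasing function $\phi$,
\[
\EE[\phi(U);\,U\le w-t]\le\rho^{-1}\EE[\phi(U);\,U\le v-t].
\]
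This is trivial if $v=w$, and it follows from $\EE[\phi(U)]\le\EE[\phi(U)\mid U\le d]$ if $v=t+d$.

Fix $\varepsilon>0$. For large $n$, $x\ge0$ and $0\le u\le v-t$, Lemma \ref{lem}(a) and the monotonicity of $f$ give
\[
\Fb(t+x+u)\le\Fb(t+u)(1+\varepsilon x/a_+)^{-1/\varepsilon},\qquad f(t+x+u)\le\Fb(t+u)/a_- .
\]
Taking $\phi(u)$ to be each of the two left-hand sides, we obtain
\begin{equation}\label{eq:M}
M(t+x)\le\frac{2k}{\rho}\Big(1+\frac{\varepsilon x}{a_+}\Big)^{-1/\varepsilon},\qquad -M'(t+x)\le\frac{2k}{\rho\,a_-}.
\end{equation}

The first bound is $O(1/k)$ at $x=a_+k^{2\varepsilon}$. Also $Z_{(k)}>t$ w.p.a.1, by Chebyshev's inequality. Hence $Z_{(1)}-Z_{(k)}\le a_+k^{2\varepsilon}$ w.p.a.1.

Next choose $t<y_1<y_2$ with $M(y_1)=0.8k$ and $M(y_2)=0.7k$. Then $Z_{(k)}\le y_1$ and $Z_{(\lfloor k/2\rfloor)}>y_2$ w.p.a.1. By the second bound in (\ref{eq:M}),
\begin{equation}\label{eq:denominator}
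Z_{(\lfloor k/2\rfloor)}-Z_{(k)}\ge y_2-y_1\ge\rho\,a_-/20\quad\text{w.p.a.1.}
\end{equation}
Together with (\ref{eq:ratio}), this gives $T_n\le\xi_1+2\varepsilon+o(1)$ w.p.a.1. Take $\varepsilon<(\xi_0-\xi_1)/2$.

\medskip
(ii) Now $\Fb$ is regularly varying with index $-1/\xi$. Bounded convergence gives $S(t)/\Fb(t)\to1$, so the distribution of $Z$ is in $\mathcal D(G_\xi)$ and $R(y)=S^{-1}(1/y)$ is regularly varying with index $\xi$. Write $Z_{(i)}=R(1/P_i)$, where $P_1<P_2<\cdots$ are uniform order statistics. Then $nP_k/k\to1$ and $nP_{\lfloor k/2\rfloor}/k\to1/2$ in probability, and $\log(nP_1)=O_p(1)$. The uniform convergence theorem and Potter's bounds for regularly varying functions give
\[
Z_{(\lfloor k/2\rfloor)}/Z_{(k)}\overset p\to2^\xi,\qquad\log(Z_{(1)}/Z_{(k)})=(\xi+o_p(1))\log k .
\]
Hence $T_n\to\xi$ in probability. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{prop:class}}

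(i) For $F\in\mathcal F(A)$, we have $|(\log a)'|\le A(H)H'$ eventually. So $\omega_n(d)\le B(\log n)$ for large $n$, which is the upper bound.

For the construction, let $\tilde A(s)$ be the average of $A(s+u)$ against a smooth probability density supported on $u\in[0,1]$. Then $A(s+1)\le\tilde A(s)\le A(s)$ and $\tilde A'\to0$. Let $\chi:[1,\infty)\to[0,1]$ be a smooth function with bounded derivative, to be chosen below. Put
\[
\eta(s)=-\int_1^s\chi\tilde A,\qquad q(s)=\int_1^se^{\eta}.
\]
Provided $q(s)\to\infty$, define $\Fb(q(s))=e^{-s}$ for large $s$, and complete $F$ to a smooth symmetric distribution. At $t=q(s)$ we have $H=s$, $a=e^{\eta}$, $a'=\eta'\to0$ and $aa''=\eta''\to0$. Von Mises' condition $a'\to0$ gives $F\in\mathcal D(G_0)$. Moreover,
\begin{equation}\label{eq:convex}
f'=-\Fb\,a^{-2}(1+a'),\qquad f''=\Fb\,a^{-3}\{(1+a')(1+2a')-aa''\},
\end{equation}
so $f'$ eventually increases to zero. Thus $F\in\mathcal F(A)$.

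We choose $\chi$ in stages. In stage $j$, keep $\chi=0$ until $q$ has increased by one, which ensures $q\to\infty$. Then raise $\chi$ to one over a unit interval. Since $e^{-B}$ is integrable, there is a later point $s_j$ beyond which $q$ would increase by less than $1/j$ if $\chi$ stayed at one forever. Integrability also implies $B\to\infty$. From a sequence attaining the $\limsup$ in the statement, we can therefore pick $n_j$ with $B(\log n_j)\ge j\{B(s_j)+A(1)\}$. Keep $\chi=1$ up to $\log n_j$, and then lower it to zero over a unit interval.

By construction, $q(s_j)\in[Q_{n_j}-1/j,Q_{n_j}]$. Hence
\[
\omega_{n_j}(1/j)\ge\int_{s_j}^{\log n_j}\tilde A\ge B(\log n_j)-B(s_j)-A(1)\ge(1-1/j)B(\log n_j),
\]
and $\xi^*(F)$ attains the upper bound.

\medskip
(ii) Integrating $|(\log a)'|\le H'/H$ shows that $aH\ge c$ eventually, for some $c>0$. Then $|(\log a)'|\le1/(aH)\le1/c$. So $\omega_n(d)\le d/c$ for large $n$, and $\xi^*(F)=0$.

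\medskip
(iii) The first claim follows from $\omega_n(d)=o(\log n)$. For the second, take $n_j$ increasing such that $\varepsilon_j=\log k_{n_j}/\log n_j$ decreases to zero. Set $A(s)=\max\{2/s,\sqrt{\varepsilon_j}\}$, where $j$ is the first index with $s\le\log n_j$. Then $e^{-B(s)}\le s^{-2}$ and $B(\log n_j)\ge\sqrt{\varepsilon_j}(\log n_j-1)$. So $B(\log n_j)/\log k_{n_j}\to\infty$, and (i) applies. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{prop:fixed}}

Let $\PP_t$ and $\EE_t$ refer to the distribution of $U$ given $Z>t$. By Lemma \ref{lem}(b), $g_w(y)\to e^{-y}$ uniformly on $[0,\infty)$. Hence, as $t\to\infty$,
\begin{equation}\label{eq:mixture}
\frac{S(t+x)}{S(t)}=\EE_t\big[e^{-x/a(t+U)}\big]+o(1)\quad\text{uniformly in }x\ge0 .
\end{equation}
We use the fact that a distribution is in $\mathcal D(G_0)$ if and only if its excesses over $t$, suitably scaled, converge to the exponential distribution (Balkema and de Haan 1974).

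\medskip
(i) \textit{Sufficiency.} Assume that the support of $U$ has left endpoint zero. By (\ref{eq:mixture}), it suffices to show that $a(t+U)/a(t)\to1$ in $\PP_t$-probability. Passing to subsequences leaves two cases.

Suppose $a(t)$ is bounded away from zero. Since $\Fb(t+u)$ is nonincreasing in $u$, we have $\PP_t(U>u)\le\PP(U>u)$. So $U$ is tight under $\PP_t$, and $|a(t+U)-a(t)|\le o(1)U$ gives the claim.

Suppose $a(t)\to0$. Then $a(t+d)\to0$ for every $d>0$, and
\[
\PP_t(U>2d)\le\frac{\Fb(t+2d)}{\PP(U\le d)\,\Fb(t+d)}=\frac{g_{t+d}\big(d/a(t+d)\big)}{\PP(U\le d)}\to0 .
\]
So $U\to0$ in $\PP_t$-probability, and uniform continuity gives the claim.

\textit{Necessity.} Suppose uniform continuity fails. By the intermediate value theorem, there are a constant $\theta\ne1$ and a sequence of pairs $(t,u)$, with $t\to\infty$ and $u\downarrow0$, such that $a(t)/a(t+u)=\theta$. Lemma \ref{lem}(a) shows that $a(t+u)\to0$ along this sequence. So $\Fb(t+u+d)/\Fb(t+u)\to0$ for every $d>0$.

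Start from $u_0=\pi_0=1$. At stage $j$, set $m_j=4^{-j}\pi_{j-1}$ and select a pair $(t_j,u_j)$ with
\[
t_j\ge j,\qquad u_j<u_{j-1}/3,\qquad \Fb(t_j+u_j+u_{j-1}/3)\le\pi_j/j,\quad\text{where }\pi_j=m_j\Fb(t_j+u_j).
\]
Give $U$ mass $\pi_j/\Fb(t_j)$ at $u_j$ and mass $m_j$ at $2u_j$. Put the remaining mass at one.

Let $b_j=t_j-u_j$. The atoms in $[u_{j-1},1]$ contribute at most $\Fb(b_j+u_{j-1})\le\pi_j/j$ to $S(b_j)$. The atoms from later stages have total mass at most $2\sum_{i>j}m_i=o(\pi_j)$. Therefore
\[
S\big(b_j+a(t_j)x\big)/\pi_j\to e^{-x}+e^{-\theta x},\qquad x\ge0 .
\]
The scaled excesses over $b_j$ converge to a nondegenerate distribution that is not exponential. By the convergence of types theorem, the distribution of $Z$ is not in $\mathcal D(G_0)$.

\medskip
(ii) Here $a(t)=e^{-t^2}/(2t)$, so $a'\to0$ and $aa''\to0$. By (\ref{eq:convex}), this tail is compatible with Assumption 1(iii). Since $\omega_n(d)\sim2d\sqrt{\log\log n}$, a nondecreasing sequence with $\log k_n\sim(\log\log n)^{1/4}$ has $\xi^*(F)=\infty$. For fixed $k$ and large $n$, $\mathbf Z_k^*$ is a function of $\mathbf Z^*_{k_n}$. Also, the distribution of $W^\circ-U^\circ$ is in $\mathcal D(G_\xi)$, as shown in the proof of Proposition \ref{prop:upper}(ii). Proposition \ref{prop:lower} thus gives, for every $\xi>0$, a $U$ such that $\mathbf Z_k^*\overset d\to\mathbf V_\xi^*$ along a subsequence.

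Let $\mathbf e=(1,0,\ldots,0)$. For $k\ge4$ and $\xi\ge1/2$, the integral defining $p_\xi(\mathbf e)$ diverges. By Fatou's lemma, $\int_0^1p_\xi(\mathbf v)d\xi\to\infty$ as $\mathbf v\to\mathbf e$. On the other hand,
\[
p_0(\mathbf v)=\Gamma(k)\Gamma(k-1)\Big(\sum_iv_i\Big)^{1-k}\le\Gamma(k)\Gamma(k-1).
\]
So the rejection region contains a relatively open neighborhood of $\mathbf e$. All coordinates of $\mathbf V_\xi^*$ after the first are at most $(\Gamma_1/\Gamma_2)^\xi$, so $\mathbf V^*_\xi\to\mathbf e$ almost surely as $\xi\to\infty$. The portmanteau theorem completes the proof. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{prop:density}}

(i) If $\xi>0$, the distribution of $Z$ is in $\mathcal D(G_\xi)$, and we may take $\mathcal N=\mathbb N$. Suppose $\xi=0$. For $s\ge s_0$ with $s_0$ large, define $z(s)$ by $S(z(s))=e^{-s}$. This function is continuous and strictly increasing. Fix $h>0$ and put
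\[
D(s)=z(s+h)-z(s),\qquad\Delta(s)=\log D(s+h)-\log D(s).
\]
For $\theta\in(1,2)$, (\ref{eq:mixture}) and Jensen's inequality give
\[
\frac{S(z(s)+\theta D(s))}{S(z(s))}\ge e^{-\theta h}-o(1).
\]
This eventually exceeds $e^{-2h}$, so $D(s)+D(s+h)>\theta D(s)$ for large $s$. Letting $\theta\uparrow2$ yields
\begin{equation}\label{eq:onesided}
\liminf_{s\to\infty}\Delta(s)\ge0 .
\end{equation}
By Lemma \ref{lem}(a), $S\le\Fb$ decays faster than every power. So $\log z(s)=o(s)$, and
\[
\int_{s_0}^T\Delta=\int_T^{T+h}\log D-\int_{s_0}^{s_0+h}\log D\le o(T).
\]
By (\ref{eq:onesided}), the negative part of $\Delta$ has integral $o(T)$. It follows that $\int_{s_0}^T|\Delta|=o(T)$.

Say that a function converges \textit{in density} if, for every $\varepsilon>0$, it is within $\varepsilon$ of its limit outside a set whose intersection with $[s_0,T]$ has measure $o(T)$. This notion is preserved by translations and by continuous functions of finitely many arguments. We have shown that $\Delta\to0$ in density, so $D(s+ih)/D(s)\to1$ in density for every integer $i$. Taking $h$ to be the reciprocal of an integer and summing increments gives
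\[
r_s(x):=\frac{z(s+x)-z(s)}{z(s+1)-z(s)}\to x\quad\text{in density, for every rational }x .
\]

Enumerate the rationals as $x_1,x_2,\ldots$. The bounded function $\sum_i2^{-i}\min\{1,|r_s(x_i)-x_i|\}$ tends to zero in density, where an undefined minimum is read as one. By the Koopman--von Neumann lemma, such a function tends to zero along a set $E$ whose complement has measure $o(T)$ in $[s_0,T]$. Since $r_s$ is monotone, $r_s(x)\to x$ locally uniformly as $s\to\infty$ in $E$.

Let $\mathcal N$ be the set of $n$ for which $[\log n,\log(n+1))$ contains a point $s_n\in E$. For $n\notin\mathcal N$, these disjoint intervals lie outside $E$ and have length at least $1/(2n)$. This gives the bound on $\sum_{n\le x,\,n\notin\mathcal N}1/n$.

The variables $Y_i'=-\log S(Z_i)$ are standard exponential, so $(Y'_{(i)}-s_n)_{i\le k}\overset d\to(-\log\Gamma_i)_{i\le k}$. Along $\mathcal N$, we have w.p.a.1
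\[
\left(\frac{Z_{(i)}-z(s_n)}{z(s_n+1)-z(s_n)}\right)_{i\le k}=\big(r_{s_n}(Y'_{(i)}-s_n)\big)_{i\le k},
\]
and the right-hand side has the same limit. The continuous mapping theorem gives $\mathbf Z_k^*\overset d\to\mathbf V_0^*$.

\medskip
(ii) The weights $1/m$ on $[\sqrt n,n]$ sum to $(1/2+o(1))\log n$. So $\PP(m\notin\mathcal N)\to0$ by (i). Since $m\ge\sqrt n\to\infty$, the claim follows by conditioning on $m$. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{prop:cov}}

Order statistics are 1-Lipschitz in the maximum norm. Under Assumption 3, every difference of two order statistics, in the sample or in a subsample, therefore changes by $O_p(n^{-\gamma})$ when residuals replace errors. It suffices to show that the differences used for normalization exceed $n^{-\gamma/2}$ w.p.a.1.

If $\xi>0$, they diverge in probability. Let $\xi=0$. For $T_n$, use (\ref{eq:denominator}) and note that $a_-=n^{o(1)}$, because $\log a=o(H)$ and $H(v)\le2\log n$. For Proposition \ref{prop:density}, summing (\ref{eq:onesided}) with $h=1$ gives $\log\{z(s+1)-z(s)\}\ge-o(s)$. The normalizing scale is thus at least $n^{-o(1)}$, uniformly over sample sizes in $\mathcal N\cap[\sqrt n,n]$. $\blacksquare$

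\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aigner, D., Lovell, C.A.K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \textit{Journal of Econometrics} 6, 21--37.

Balkema, A.A. and de Haan, L. (1974). Residual life time at great age. \textit{Annals of Probability} 2, 792--804.

de Haan, L. and Ferreira, A. (2006). \textit{Extreme Value Theory: An Introduction}. Springer.

de Haan, L. and Resnick, S.I. (1980). A simple asymptotic estimate for the index of a stable distribution. \textit{Journal of the Royal Statistical Society B} 42, 83--87.

D\k{e}bicki, K., Farkas, J. and Hashorva, E. (2013). Random scaling of Gumbel risks. arXiv:1312.7132.

Gomes, M.I. and de Haan, L. (1999). Approximation by penultimate extreme value distributions. \textit{Extremes} 2, 71--85.

Green, R.F. (1976). Partial attraction of maxima. \textit{Journal of Applied Probability} 13, 159--163.

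Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Annals of Statistics} 12, 1079--1084.

Hashorva, E., Pakes, A.G. and Tang, Q. (2010). Asymptotics of random contractions. \textit{Insurance: Mathematics and Economics} 47, 405--414.

Horrace, W.C. and Wang, Y. (2020). Nonparametric tests of tail behavior in stochastic frontier models. arXiv:2006.07780.

Maguire, B.A., Pearson, E.S. and Wynn, A.H.A. (1952). The time intervals between industrial accidents. \textit{Biometrika} 39, 168--180.

Meintanis, S.G. and Papadimitriou, C.K. (2022). Goodness-of-fit tests for stochastic frontier models based on the characteristic function. arXiv:2202.13445.

Morozov, V. (2022). Inference on extreme quantiles of unobserved individual heterogeneity. Preprint.

M\"uller, U.K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. \textit{Journal of the American Statistical Association} 112, 1334--1343.

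Pickands, J. (1975). Statistical inference using extreme order statistics. \textit{Annals of Statistics} 3, 119--131.

Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate. \textit{Technometrics} 5, 375--383.

Wheat, P., Stead, A.D. and Greene, W.H. (2019). Robust stochastic frontier analysis: a Student's t-half normal model with application to highway maintenance costs in England. \textit{Journal of Productivity Analysis} 51, 21--38.

\endgroup
\end{document}
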